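# Facets for Production Planning with Changeover Costs: A Threshold at Four Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex hull of the single item discrete production planning problem with set up and changeover variables, for $n$ unit demands and $T$ periods. For $n\le 2$, the natural formulation and the skip inequalities of Magnanti and Sastry describe the convex hull. For $n=3$ they need not, but every facet has integer coefficients bounded by an absolute constant. For each fixed $n\ge 4$, the worst case size of the coefficients is $2^{\Theta(T)}$. Moreover, if one of the first $n-3$ demand intervals is long enough, any prescribed list of positive integers occurs, up to a common factor, among the changeover coefficients of a facet.

---

When changeovers are expensive, a planner might keep a machine set up through periods in which it produces nothing. A model of this choice has three variables in each period, for production, set up and changeover. Cutting plane methods for such models draw their inequalities from the single item polytope. Dynamic programming optimizes over this polytope in polynomial time, but no explicit linear description in the natural variables is known.

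Magnanti and Vachani (1990) found facets with 0-1 coefficients. Magnanti and Sastry (1995) generalized them to the skip inequalities and left the convex hull as an open problem. The coefficients of the skip inequalities grow with the number $n$ of demands, but not with the number $T$ of periods. We ask whether the polytope itself behaves in this way: *if we fix the number of demands and lengthen the horizon, do the facet coefficients remain bounded?*

They do so for all demand dates if and only if $n\le3$. With at most two demands, the skip inequalities complete the description of the polytope (Proposition 1). With three, other facets can appear, but one constant bounds their coefficients for all horizons and demand dates (Proposition 2). We do not compute this constant. With four or more, a long enough interval before one of the first $n-3$ demands allows arbitrary ratios among the coefficients, and the worst case for fixed $n$ is $2^{\Theta(T)}$ (Propositions 3 and 4). This growth depends on the option of idling. If the machine must produce whenever it is set up, the coefficients are polynomial in $T$ for every fixed $n$ (Proposition 5).

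Several related models are better understood. Van Hoesel, Wagelmans and Wolsey (1994) determined the convex hull when capacity is unlimited, a setting that essentially includes the case of one demand. For discrete lot sizing without separate set up variables, Van Hoesel and Kolen gave the 0-1 hole and bucket inequalities (1993) and a description in additional variables (1994). Van Eijl and Van Hoesel (1997) gave a partial description that suffices for Wagner-Whitin costs. We know of no earlier complete description for two demands, and of no earlier result on how the coefficients of the present polytope depend on the horizon when $n$ is fixed.

Facets of general 0-1 polytopes can have very large coefficients (Alon and Vu 1997). Nägele, Nöbel and Zenklusen (2026) showed that the polynomially solvable odd-red bipartite matching problem needs large and diverse coefficients. Qu and Lee (2026) found a jump from bounded to exponential coefficients for Minkowski sums of staircase simplices. We do not use these results, but we borrow two devices. Uncrossing nested on-intervals appears in the energy scheduling work of Antoniadis et al. (2020). Representing a fractional point by sets of prescribed measure is Zuckerberg's technique (see Bärmann and Schneider 2021).

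## 1. Problem Formulation

Unit demands occur in periods $2\le t_1<\dots<t_n=T$. With $t_0=0$, **demand interval** $k$ is $[t_{k-1}+1,t_k]$. A **schedule** is a 0-1 vector $(w,y,z)$ of production, set up and changeover variables satisfying

$$\sum_{i\le t_k}w_i\ge k\quad(k<n),\qquad \sum_{i\le T}w_i=n,\qquad w_i\le y_i,\qquad z_i\ge y_i-y_{i-1},\tag{1}$$

with $y_0=0$. This is the model SCSP of Magnanti and Sastry. Let $P$ be the convex hull of the schedules. Let **LP** denote (1) together with the bounds $0\le w,y,z\le1$. We write $w(Q)$ for $\sum_{i\in Q}w_i$.

A set of $n$ periods is **feasible** if its $k$th element is at most $t_k$ for every $k$. Feasibility depends only on the number of elements in each demand interval.

Any $n$ of the first $n+1$ periods form a feasible set, and it follows readily that $\sum w_i=n$ is the only equation of $P$. The inequality

$$aw+by+cz\ge\delta\tag{2}$$

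of a facet is therefore unique up to a positive factor and the addition of a multiple of this equation. Let $\Delta(P)$ be the least number such that every facet has an inequality (2) whose coefficients $a_i,b_i,c_i$ are integers of absolute value at most $\Delta(P)$. We call the left side of (2) the **cost** of a schedule, and call the schedule **tight** if its cost is $\delta$.

**Lemma 1.** *$P$ is described by LP and the valid inequalities with $b,c\ge0$. Every facet not defined by a constraint of LP satisfies*

$$b\ge0,\qquad c\ge0,\qquad c_{i+1}\le c_i+b_i\quad(i<T).\tag{3}$$

**Proof.** The inequalities with $b,c\ge0$ describe $P+(\{0\}\times\mathbb R_+^{2T})$. Suppose $(w,y,z)$ satisfies LP and $(y,z)\ge(y',z')$ for some $(w,y',z')\in P$. Write $(w,y',z')$ as the average of schedules indexed by the points of the unit interval, and let $\Omega'_i$ be the set of points whose schedule is set up in period $i$.

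Starting with $\Omega_0=\emptyset$, choose $\Omega_i\supseteq\Omega'_i$ of measure $y_i$, either contained in or containing $\Omega'_i\cup\Omega_{i-1}$. In the first case $\Omega_i\setminus\Omega_{i-1}\subseteq\Omega'_i\setminus\Omega'_{i-1}$, which has measure at most $z'_i$. In the second case $\Omega_i\setminus\Omega_{i-1}$ has measure $y_i-y_{i-1}$. So some set of measure $z_i$ contains $\Omega_i\setminus\Omega_{i-1}$. With production unchanged, these sets define schedules whose average is $(w,y,z)$. This proves the first statement.

If $c_{i+1}>c_i+b_i$, any schedule with $z_{i+1}=1$ becomes cheaper when we set $z_{i+1}=0$ and $y_i=z_i=1$. The facet is then $z_{i+1}\ge0$. ∎

We call a facet satisfying (3) **regular**, and give it the **potentials**

$$B_0=0,\qquad B_i=b_1+\dots+b_i,\qquad H_i=B_{i-1}-c_i .$$

Both sequences are nondecreasing. Keeping the machine on during $[s,t]$ and producing in $Q\subseteq[s,t]$ costs $B_t-H_s+a(Q)$. Since $b,c\ge0$, we have the following principle.

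**Covering Principle.** If some intervals, possibly overlapping, carry disjoint sets of productions whose union is feasible, then their total cost is at least $\delta$.

An **on-interval** of a schedule is a maximal interval on which $y=1$. A schedule is **lean** if $z_i=1$ only at the starts of on-intervals and every on-interval begins and ends with a production. A **tie** of a regular facet is an inequality of (3) that holds as an equation.

**Lemma 2.** *If $(a',b',c')$ satisfies the ties of a regular facet and gives cost $\delta'$ to its lean tight schedules, then it gives cost $\delta'$ to all its tight schedules.*

**Proof.** We can make any schedule lean by repeatedly dropping an unnecessary changeover, an idle last period of an on-interval, or an idle first period of an on-interval with at least two periods. These steps save $c_i$, $b_i$ and $c_i+b_i-c_{i+1}$, respectively. For a tight schedule every saving is zero, so it corresponds to a tie. ∎

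## 2. Skip Inequalities and Two Demands

### 2.1 Skip Inequalities

Choose $q\le n$ and a set $S\subseteq[1,t_q]$ of skipped periods, and let $J=[1,t_q]\setminus S$. With $d(1,k)$ denoting the demand up to period $k$, define

$$m(j)=\max_{0\le k\le j}\{d(1,k)-|S\cap[1,k]|\},\qquad D(j)=m(t_q)-m(j-1).$$

As in Magnanti and Sastry, we assume that $m(t_q)=q-|S|$ and that $D(j)\ge1$ for $j\le t_q$.

Call $Q\subseteq J$ **independent** if $|Q\cap[j,t_q]|\le D(j)$ for all $j$. The independent sets form a matroid, with rank function $\operatorname{rk}$. Moving an element earlier preserves independence, so the rank of a set is the size of its longest independent initial segment.

Choose $R\subseteq J$ and a partition $R=Y\cup Z$. Let $c_i$ count the elements of $Z$ in the longest independent initial segment of $R\cap[i,t_q]$, and consider

$$w(J\setminus R)+y(Y)+\sum_i c_iz_i\ge q-|S|.\tag{SI}$$

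This rule for $c_i$ is the compensation condition of Magnanti and Sastry, since the segment ends at their look ahead period. Our $Y$ combines their sets Y and YZ, and $J\setminus R$ combines their W and WZ. Their **skip inequalities** are the inequalities (SI) with $c_i=0$ on $S$, and their Proposition 1 shows that these are valid.

Given a solution of LP, let $U_t=z_1+\dots+z_t$ and $V_t=U_t-y_t$. Both sequences are nondecreasing from $U_0=V_0=0$. For $\xi>0$ define the possibly empty interval

$$I(\xi)=\{t: V_t<\xi\le U_t\}.$$

Period $t$ belongs to $I(\xi)$ for a set of $\xi$ of measure $y_t$. It is the first period of $I(\xi)$ for a set of measure at most $z_t$.

**Lemma 3.** *For fixed $R$, the least value of the left side of (SI) over all partitions of $R$ is*

$$w(J\setminus R)+\int\operatorname{rk}(R\cap I(\xi))\,d\xi .$$

**Proof.** For $t\in R$, let $\sigma(t)$ be the least $s$ for which $R\cap[s,t]$ is independent. Placing $t$ in $Y$ contributes $y_t$, and placing it in $Z$ contributes $U_t-U_{\sigma(t)-1}$. Also, $t$ lies in the longest independent initial segment of $R\cap I(\xi)$ exactly when $\max\{V_t,U_{\sigma(t)-1}\}<\xi\le U_t$. The length of this range is the smaller of the two contributions. ∎

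### 2.2 The Convex Hull

**Proposition 1.** *If $n\le2$, then LP and the skip inequalities describe $P$. In particular, $\Delta(P)\le2$.*

**Proof.** Let $n=2$, and let $(w,y,z)$ satisfy LP and the skip inequalities. From now on, independence and rank refer to $q=2$, $S=\emptyset$. The independent pairs are then the feasible sets. By Lemma 3 and $\sum w_i=2$,

$$\int\operatorname{rk}(R\cap I(\xi))\,d\xi\ge w(R)\qquad\text{for all }R.\tag{4}$$

Next let $J=[1,t_1]$, or $J=[1,T]\setminus\{k\}$ with $k\le t_1$. These sets arise from $q=1$, $S=\emptyset$ and from $q=2$, $S=\{k\}$, and in both cases $D\equiv1$.

In the second case, an inequality (SI) with $c_k=1$ is not a skip inequality. However, it is dominated term by term by the skip inequality for $q=1$ with the sets $Y\cap[1,t_1]$ and $(Z\cup\{k\})\cap[1,t_1]$. So Lemma 3 gives, for both kinds of $J$,

$$\int\min\{1,|R\cap I(\xi)|\}\,d\xi\ge1-w(J\setminus R)\qquad\text{for all }R\subseteq J.\tag{5}$$

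By Lemma 1, it suffices to verify an arbitrary valid inequality (2) with $b,c\ge0$. Let $\kappa([s,t])=c_s+b([s,t])$ and $\kappa(\emptyset)=0$, so that $by+cz\ge\int\kappa(I(\xi))\,d\xi$. Let $u_i=a_i+\min_{I\ni i}\kappa(I)$, the minimum being over intervals. By the covering principle, $u_i+u_j\ge\delta$ for every feasible pair.

After adding a multiple of $\sum w_i=2$, we may assume that $\min\{\delta/2,u_1,\dots,u_T\}=0$. If $\delta=0$, let $J=[1,t_1]$. Otherwise $u_k=0$ for some $k$, and we let $J$ be the set of periods that form a feasible pair with $k$. In either case $J$ has one of the two forms above, $u_j\ge\delta$ on $J$, and every feasible pair meets $J$. Hence for every interval $I$ and independent $Q\subseteq I$,

$$\kappa(I)+a(Q)\ge\begin{cases}\delta&\text{if }Q\text{ meets }J,\\0&\text{otherwise.}\end{cases}$$

Let $a^+$ and $a^-$ be the positive and negative parts of $a$. Let $f_1(I)$ be the largest of $0$ and the numbers $\delta-a_j^+$ for $j\in J\cap I$. Let $f_2(I)$ be the maximum of $a^-(Q)$ over independent $Q\subseteq I$. We claim that $\kappa\ge f_1+f_2$.

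Choose $Q$ attaining $f_2(I)$ with $a<0$ on $Q$. If $Q$ meets $J$, then $\kappa(I)\ge\delta+f_2(I)\ge f_1(I)+f_2(I)$. If not, then $\kappa(I)\ge f_2(I)$, and $Q\cup\{j\}$ is independent for each $j\in J\cap I$, which gives $\kappa(I)\ge\delta-a_j+f_2(I)$. This proves the claim.

Directly for $f_1$, and by the greedy algorithm for $f_2$,

$$f_1(I)=\int_0^\delta\min\{1,|\{j\in J\cap I:a_j<\lambda\}|\}\,d\lambda,\qquad f_2(I)=\int_0^\infty\operatorname{rk}\{i\in I:a_i<-\lambda\}\,d\lambda .$$

Integrating over $\xi$ and using (5) and (4), we obtain $by+cz\ge(\delta-a^+w)+a^-w$, which is (2).

If $n=1$, we normalize to $\delta=0$ and use only $f_2$ and (4), with $q=1$ and $S=\emptyset$. ∎

**Example.** The proposition does not extend to three demands. Let the demands occur in periods 4, 5 and 6. The hole and bucket inequality

$$y_1+z_2+y_3+z_4+y_5+z_6\ge2$$

is valid, because three productions occupy at least two of the pairs $\{1,2\},\{3,4\},\{5,6\}$. It cuts off the solution of LP with $w=y\equiv\frac12$ and $z=(\frac12,0,\frac12,0,\frac12,0)$.

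For this solution, the intervals $I(\xi)$ are the three pairs, each with weight $\frac12$. The right side of (SI) is $|J|-3$, and the independent sets are those of at most this size. By Lemma 3, the left side is at least $|J|/2$ when $|J|\ge5$, and at least 1 when $|J|=4$. So the solution satisfies every skip inequality.

## 3. Facets with Three Demands

**Proposition 2.** *There is a constant $C$ such that $\Delta(P)\le C$ for $n=3$, every horizon, and all demand dates.*

We will cut the horizon into a bounded number of pieces, express the facet on each piece through small integer vectors, and then join the pieces.

Fix a regular facet with coefficient vector $v=(a,b,c)$. In this section and in the appendices, all tight schedules are lean, and $O(1)$ denotes an absolute constant.

### 3.1 Cutting the Horizon

Let $u_i=a_i+b_i+c_i$, the cost of the on-interval $[i,i]$. In each demand interval, declare three periods with the smallest $u_i$ to be **special**, or all periods if there are fewer than three. Make **first cuts** after $t_1$, after $t_2$, and on both sides of each special period. We call the resulting blocks of nonspecial periods **stretches**.

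For a stretch $\Sigma$, let $\beta_k$ be the least cost of an interval in $\Sigma$ carrying $k$ productions, or $\infty$ if there is none. Put

$$\alpha_1=\beta_1=\min_{i\in\Sigma}u_i,\qquad\alpha_2=\min\{\beta_2,2\alpha_1\},\qquad\alpha_3=\min\{\beta_3,\alpha_1+\alpha_2\}.$$

**Lemma 4.** *An on-interval of a tight schedule that lies in $\Sigma$ and has $k$ productions costs $\alpha_k$. If $k=1$, this cost equals $u_e$ for a special period $e$.*

**Proof.** The cost is at least $\beta_k\ge\alpha_k$. The demand interval containing $\Sigma$ has three special periods, each with $u_e\le\alpha_1$. We replace the on-interval and apply the covering principle.

If $k=1$, we replace it by an unused special period.

If $k=2$ and the third production lies in $\Sigma$, we first move that production to a special period, which adds no cost. We can then replace the on-interval by two special periods, or by any interval in $\Sigma$ with two productions.

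If $k=3$, we can replace it by three special periods, by one special period and any interval in $\Sigma$ with two productions, or by any interval in $\Sigma$ with three. ∎

For each first cut, consider the on-intervals of tight schedules that cross it. If there are any, choose one that reaches furthest left and one that reaches furthest right. Cut again on both sides of every production period of the chosen on-intervals. This leaves $O(1)$ **pieces**, each of one of three types:

(i) a single period;

(ii) part of a stretch $\Sigma$, such that every on-interval of a tight schedule that meets the piece lies in $\Sigma$;

(iii) part of a stretch, lying strictly between two consecutive productions in one on-interval of a tight schedule.

Indeed, a piece with two or more periods has type (iii) if it meets a chosen on-interval. If it meets none, the choice of these on-intervals gives it type (ii).

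### 3.2 Joining the Pieces

The **test vectors** are the tight schedules and the coefficient vectors of the ties. We call a piece $A$ **tame** if the restriction $v|_A$ is a real linear combination of integer vectors $v^1,\dots,v^N$ with two properties:

(a) their entries are $O(1)$;

(b) as $x$ ranges over the test vectors, the list $(v^1\cdot x|_A,\dots,v^N\cdot x|_A)$ has entries $O(1)$ and takes only $O(1)$ different values.

The number $N$ need not be bounded. Unit vectors show that a single period is tame.

For type (ii) we use a cone. Number the periods of a stretch $1,\dots,L$. Let $K$ be the cone of vectors $(r,b,c,\eta,\theta)$ that satisfy (3), $0\le\eta\le\theta$, and

$$B_t-H_s\ge r(Q)-\pi_{|Q|}\qquad\text{for all }s\le t\text{ and }Q\subseteq[s,t]\text{ with }|Q|\le3,\tag{6}$$

where $(\pi_0,\pi_1,\pi_2,\pi_3)=(0,0,\eta,\theta)$. This cone is pointed.

**Lemma 5.** *Each extreme ray of $K$ is generated by an integer vector with entries of absolute value at most 4.*

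We prove this lemma in Appendix 1.

**Lemma 6.** *Every piece of type (ii) is tame. Every piece of type (iii) can be split into at most two tame pieces.*

**Proof.** Appendix 2 treats type (iii). Let $A\subseteq\Sigma$ have type (ii). Set $r_i=\alpha_1-a_i$, $\eta=2\alpha_1-\alpha_2$ and $\theta=3\alpha_1-\alpha_3$. The resulting vector lies in $K$. By Lemma 4, the on-intervals of tight schedules that lie in $\Sigma$ satisfy (6) as equations.

Write this vector as a positive combination of the generators in Lemma 5. Then $v|_\Sigma$ is a combination of the vector with $a\equiv1$, $b=c=0$ and the corresponding vectors $(-r^k,b^k,c^k)$. We use their restrictions to $A$. Each generator inherits all the equations in (3) and (6). Thus, under each of these vectors, every on-interval just mentioned is a cheapest interval in $\Sigma$ for its number of productions.

Suppose two such on-intervals cross the same cut, with equally many productions on the left and equally many on the right. Interchanging their right parts shows that, under each vector, their left parts have equal cost and so do their right parts. Therefore the costs incurred in $A$ by an on-interval that meets $A$ depend only on its numbers of productions before, in and after $A$. These costs are $O(1)$, since $b^k,c^k\ge0$ and (6) is an equation.

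Finally, a tight schedule has at most three on-intervals, the ties within $A$ hold for every vector, and at most two other ties involve $A$. ∎

**Proof of Proposition 2.** Extend the vectors of all the tame pieces by zeros, so that $v=\sum\lambda_kv^k$. Consider the conditions of Lemma 2 for a vector $v'=\sum\lambda'_kv^k$ and a number $\delta'$. By (b), they amount to $O(1)$ homogeneous equations in $(\lambda',\delta')$, with integer coefficients $O(1)$.

By Cramer's rule, the solution space has a basis of integer vectors, each with $O(1)$ nonzero entries of size $O(1)$. Each basis vector gives an integer vector $v'$ with entries $O(1)$ such that $v'\cdot x=\delta'$ on the facet. These equations span the facet's own equation, so one of them is not a multiple of $\sum w_i=3$. With a suitable sign, it defines the facet. ∎

## 4. Facets with Four or More Demands

### 4.1 A Class of Valid Inequalities

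We build a sequence $\gamma_1,\dots,\gamma_L$ of numbers in $[0,1]$. It begins with $0,1,1,0,1,1,0$ and continues in blocks. Before each block, the last two entries have the form $1-x,\ x$, and we call $x$ the **state**. The initial state is 0, and the final block is always a reset.

| Block | Entries | New state |
|---|---|---|
| reset | $1,\ 0$ | $0$ |
| reflect | $1,\ 1-x,\ x,\ 1-x$ | $1-x$ |
| halve | $1,\ 1-x,\ x,\ 1-\frac x2,\ 1-\frac x2,\ \frac x2$ | $\frac x2$ |

**Example.** Two halving blocks starting from state $\frac12$ give, after multiplication by 8, the entries $8,4,4,6,6,2,\ 8,6,2,7,7,1$.

We call the fourth and fifth entries of a halving block a **doubled pair**, and let $E$ be the set of first positions of doubled pairs. The table shows that any three consecutive entries sum to at most 2. This remains true if we merge doubled pairs into single entries, since the only new sum is $x+(1-\frac x2)+\frac x2=1+x$.

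Suppose $n\ge4$ and some demand interval $k\le n-3$ has at least $L$ periods. Choose a window of $L$ consecutive periods in it, and number them $1,\dots,L$. Let $F$ consist of the demand periods $t_j$ with $j<k$ or $j>k+3$. Any four periods of the window, together with $F$, form a feasible set. Consider

$$\sum_{i=1}^L\gamma_i(w_i-z_i)\le2+2\sum_{i\in[1,L]\setminus E}(y_i-w_i)+3\sum_{i\in F}(1-w_i).\tag{7}$$

**Lemma 7.** *Inequality (7) is valid.*

**Proof.** If a schedule omits $e$ periods of $F$, it produces at most $4+e$ times in the window, so the left side is at most $4+e$. This settles the case $e\ge1$. It also settles the case in which the machine is on but idle in a period of $[1,L]\setminus E$.

In the remaining case, a positive term requires $i\ge2$, $w_i=1$ and $z_i=0$, and so $y_{i-1}=1$. Either $i-1$ is a production period, or it is an idle period in $E$. In the latter event, either $z_{i-1}=1$ and the term $-\gamma_{i-1}$ cancels $\gamma_i$, or $i-2$ is a production period.

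Thus each uncancelled positive term joins two successive productions across one entry or one doubled pair. There are at most three such terms. Two of them sum to at most 2. Three of them are consecutive entries of the sequence, after merging, and also sum to at most 2. ∎

### 4.2 Facets

**Lemma 8.** *$P$ has a facet whose changeover coefficients in the window are a positive multiple of $\gamma$.*

**Proof.** Let $a'w+b'y+c'z=\delta'$ hold for every schedule that is tight in (7). We show that $c'$ is a multiple of $\gamma$ in the window.

Set $w=y=z=1$ on $F$ and on four periods of the window, and set all other variables to 0. We may then **link** any production period of the window that immediately follows another, by setting its $z$ to 0. The schedule is tight if the $\gamma_i$ of the linked periods sum to 2.

We can produce in $1,2,3$ and link $2,3$, or produce in $4,5,6$ and link $5,6$, with the fourth production anywhere else in the window. Hence $a'_i+b'_i+c'_i$ is constant on the window. Consequently, the $c'_i$ of the linked periods have the same sum $\sigma$ in all tight schedules of this form. We draw four conclusions.

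(a) If $\gamma_i=1$, then $c'_i=\sigma/2$. Any two such periods can be linked using at most four productions, and there are at least three such periods.

(b) If $\gamma_i=0$, then $c'_i=0$. We can switch $z_i$ in a tight schedule with $y_i=0$.

(c) If $i\ge2$ and $\gamma_i+\gamma_{i+1}+\gamma_{i+2}=2$, then $c'_i+c'_{i+1}+c'_{i+2}=\sigma$. We produce in $i-1,\dots,i+2$ and link the last three periods.

(d) If $i\in E$, then $c'_i=c'_{i+1}$. Produce in $1,2,3,i-1$, linking $2,3$. Leaving the machine on in period $i$ preserves tightness, so $b'_i=0$. Now produce in $1,2,3,i+1$ instead. Starting the last on-interval in period $i$ preserves tightness, so $b'_i+c'_i=c'_{i+1}$.

Let $\varepsilon_i=c'_i-\sigma\gamma_i/2$. By (a) and (b), $\varepsilon$ vanishes on the first seven entries, on the reset blocks, and on the first entry of every block.

We proceed through the other blocks from left to right. Applying (c) to the triples $(x,1,1-x)$ and $(1,1-x,x)$ shows that $\varepsilon$ vanishes on the second and third entries. In a halving block, (d) and the triple $(x,1-\frac x2,1-\frac x2)$ show that it vanishes on the doubled pair. The last two entries of the block and the leading 1 of the next block sum to 2, so $\varepsilon$ vanishes on the last entry as well. Thus $\varepsilon=0$.

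Now write (7), in the form (2), as a positive combination of facet inequalities plus a multiple of $\sum w_i=n$. Each of these facets contains all the schedules that are tight in (7), so its changeover coefficients in the window are a multiple of $\gamma$. They combine to $\gamma$, so one of the multiples is positive. ∎

**Proposition 3.** *Let $n\ge4$, and let $g_1,\dots,g_m$ be integers between 1 and $2^N$. If one of the first $n-3$ demand intervals has at least $m(10N+6)+7$ periods, then $P$ has a facet in which some $m$ changeover coefficients, in order of time, are a positive multiple of $(g_1,\dots,g_m)$.*

**Proof.** A reflection takes state 0 to state 1. We reach a state $0<x\le\frac12$ by halving $2x$. We reach a state $\frac12<x<1$ by halving $2-2x$ and then reflecting. By induction on $N$, we can go from state 0 to state $g_j/2^N$ using at most $4+10N$ entries, and then reset using two more. We do this for each $j$ and apply Lemma 8. ∎

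**Proposition 4.** *If $n\ge4$ and one of the first $n-3$ demand intervals has at least $6N+13$ periods, then $\Delta(P)\ge2^N$. For every instance, $\Delta(P)\le2(3n+1)^{3T/2}$. Hence, for each fixed $n\ge4$, the maximum of $\Delta(P)$ over the demand dates is $2^{\Theta(T)}$.*

**Proof.** One reflection, $N$ halvings and a reset give a sequence of length $6N+13$ containing both 1 and $2^{-N}$. Any positive integral multiple of it has an entry of at least $2^N$, so Lemma 8 gives the lower bound. Placing the demands in the last $n$ periods makes the first demand interval $T-n+1$ periods long.

For the upper bound, consider a regular facet and the $3T+1$ unknowns $a_i,H_i,B_i,\delta$. The equations of Lemma 2, together with $a_1=0$, determine these unknowns up to a factor. Each equation has at most $3n+1$ nonzero coefficients, all $\pm1$. By Cramer's rule and Hadamard's inequality, there is a nonzero integer solution with entries at most $(3n+1)^{3T/2}$ in absolute value. Each $b_i$ and $c_i$ is a difference of two potentials. ∎

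### 4.3 The Role of Idle Periods

Step (d) in Lemma 8 keeps the machine on without producing. The next result shows that, for fixed $n$, exponential growth is impossible without this option.

**Proposition 5.** *For each fixed $n$, every facet of the face $P\cap\{w=y\}$ has an integer inequality whose coefficients are bounded by a polynomial in $T$.*

**Proof.** Write the facet as $by+cz\ge\delta$. Unless it is a bound $z_i\le1$, we have $c\ge0$. Define $B$ and $H$ as before. The **type** of an interval lists its number of periods in each demand interval.

An on-interval of a tight schedule can be replaced by any interval of the same type that avoids the other productions. So at most $n^2$ intervals of its type are strictly cheaper. The on-intervals of all tight schedules therefore have at most $M$ different costs $\lambda_1,\dots,\lambda_M$, where $M$ depends only on $n$.

Treat the $\lambda_k$ as additional unknowns. The tightness of these schedules follows from equations of the forms $B_t-H_s=\lambda_k$, $B_{i-1}=H_i$, and $\sum m_k\lambda_k=\delta$ with integers $0\le m_k\le n$. The columns of the potentials form a totally unimodular matrix, and there are at most $M+1$ other columns. Expanding along the latter shows that every subdeterminant is $O(T^{M+1})$. So integer vectors of this size span the solution space. As in Proposition 2, one of them defines the facet. ∎

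## 5. Further Research

Our argument for three demands bounds the coefficients but does not list the facets. It would be useful to find the best constant and an explicit description. Lemma 5 suggests that the constant is small.

When $n$ grows in proportion to $T$, say $n=\lfloor T/2\rfloor$, Proposition 4 places the largest coefficient between $2^{\Omega(T)}$ and $2^{O(T\log T)}$. We do not know the true order. Nor do we know whether the polynomial in Proposition 5 can be replaced by a function of $n$ alone.

## Appendix 1

We prove Lemma 5. Fix a nonzero vector on an extreme ray of $K$. We regard the potentials as defined up to a common translation, and read $c_s\ge0$ as constraint (6) for the empty interval $[s,s-1]$. For $s\le t+1$, let $f(s,t)\ge0$ be the maximum of the right side of (6). We call a set attaining this maximum **optimal**.

Define a bipartite graph $G$ as follows. Its **starts** are the first indices of the maximal blocks of equal values in $H_1,\dots,H_L$. Its **ends** are the last indices of the maximal blocks of equal values in $B_0,\dots,B_L$. A start $s$ and an end $t\ge s-1$ form an edge if $B_t-H_s=f(s,t)$. Given the equalities within the blocks, every active constraint (6) is equivalent to one for an edge and an optimal set.

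Call $(r',\eta',\theta')$ **compatible** if it satisfies all the equations

$$x=\tilde x\qquad\text{and}\qquad x+\tilde x=\theta\tag{8}$$

that $(r,\eta,\theta)$ satisfies, where $x$ and $\tilde x$ range over the symbols $0,\eta,r_1,\dots,r_L$. These include $\eta=0$ and $\eta=\theta$ whenever they hold. Steps 1 to 3 show that every compatible vector extends, with suitable potentials, to a solution of all the active constraints.

**Step 1.** *All optimal sets $Q$ of an edge give the same value $f'(s,t)=r'(Q)-\pi'_{|Q|}$.*

Let $\rho_1\ge\rho_2\ge\cdots$ be the values of $r$ on the interval. An optimal set of size $k$ has the values $\rho_1,\dots,\rho_k$, which settles sets of equal size. Optimal sets of sizes 1 and 2, of sizes 2 and 3, or of sizes 1 and 3 give $\rho_2=\eta$, $\rho_3+\eta=\theta$, or $\rho_2+\rho_3=\theta$, respectively. If the empty set is optimal, then $\rho_1\le0$, so every optimal set has $r=0$ on its elements and $\pi_{|Q|}=0$. All these equations have the form (8).

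The required potentials exist if the alternating sum of $f'$ around every cycle of $G$ is zero. It suffices to consider chordless cycles.

**Step 2.** *Let $(s,t)$ and $(\tilde s,\tilde t)$ be nested edges, with $s<\tilde s$ and $\tilde t<t$, and let $Q$ and $\tilde Q$ be optimal for them. Then $(s,\tilde t)$ and $(\tilde s,t)$ are edges, and the alternating sum of $f'$ on the four edges is zero, except possibly when*

$$Q=\{i,j,k\},\qquad\tilde Q=\{j\},\qquad i<\tilde s\le j\le\tilde t<k.\tag{9}$$

We redistribute the elements of $Q$ and $\tilde Q$ between $[s,\tilde t]$ and $[\tilde s,t]$ without increasing the sum of the $\pi$ terms. The sum of the left sides of (6) does not change, so both new constraints must be active.

If $Q$ fits in one of the new intervals, we put $\tilde Q$ in the other. Otherwise $Q$ has elements before $\tilde s$ and after $\tilde t$, and on one of these sides it has exactly one element. If $\tilde Q$ has an element outside $Q$, we interchange these two elements, which preserves the sizes of the sets. If $\tilde Q=\emptyset$, we split $Q$ after $\tilde t$. Activity then forces $\eta=0$ when $|Q|=2$ and $\eta=\theta$ when $|Q|=3$, and the compatible vector satisfies the same equation. The only remaining case is (9).

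**Step 3.** *The alternating sum of $f'$ on a chordless cycle is zero.*

Let the cycle have starts $s_1<\dots<s_N$ and ends $t_1<\dots<t_N$, and fix an optimal set for each of its edges. The cycle is the union of two perfect matchings. Suppose a nested pair in one matching is not of the form (9). By Step 2, its four nodes form a cycle, which must be the whole cycle, and we are done. So assume that every such pair has the form (9).

No edge belongs to two nested pairs of its matching. By (9), it cannot be both inner and outer. If it belonged to two, its two partners would have the sets $\{j\}$ and $\{j\}$, or $\{i,j,k\}$ and $\{\tilde\imath,j,\tilde k\}$ with the same middle element. Interchanging their parts after $j$ would give a cycle on their four nodes. This is impossible in a chordless cycle with $N\ge3$.

Viewed as a permutation, each matching therefore has pairwise disjoint inversions, so it is a product of disjoint adjacent transpositions. Since the cycle is connected, every adjacent transposition occurs in one of the matchings, and successive ones occur in different matchings. The cycle thus consists of $(s_1,t_1)$, $(s_N,t_N)$ and, for each $l<N$, the nested pair

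$$(s_l,t_{l+1})\text{ with set }\{i_l,j_l,k_l\},\qquad(s_{l+1},t_l)\text{ with set }\{j_l\}.$$

For $l\le N-2$, the periods $j_l,k_l,i_{l+1},j_{l+1}$ all lie in $[s_{l+1},t_{l+1}]$. Suppose three of them are distinct. Assign those three to this interval, and assign the fourth, with $i_l$ and $k_{l+1}$, to $[s_l,t_{l+2}]$. This redistributes the two triples, so $(s_{l+1},t_{l+1})$ is an edge and hence a chord. Therefore $\{j_l,k_l\}=\{i_{l+1},j_{l+1}\}$.

The alternating sum now telescopes. Define

$$e_1=r_{i_1}+r_{j_1}-f(s_1,t_1),\qquad e_N=r_{j_{N-1}}+r_{k_{N-1}}-f(s_N,t_N).$$

The alternating sum of $f$ is zero if and only if $e_1=e_N$ for odd $N$, or $e_1+e_N=\theta$ for even $N$. The same statement holds for $f'$ and the primed quantities.

Since $\{i_1,j_1,k_1\}$ is optimal for a larger interval and $k_1>t_1$, the periods $i_1$ and $j_1$ carry the two largest values of $r$ in $[s_1,t_1]$. Also $r_{j_1}=f(s_2,t_1)\ge0$. So some optimal set for $(s_1,t_1)$ consists of one of these two periods, of both, or of both and a third period $p$. Accordingly, $e_1$ equals $r_{i_1}$ or $r_{j_1}$, or $\eta$, or $\theta-r_p$. By Step 1, the same formula holds for the primed quantities.

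The same reasoning applies to $e_N$. The equation relating $e_1$ and $e_N$ therefore has the form (8). It holds for the original vector, whose potentials exist, and so it holds for the compatible vector.

**Step 4.** *The bound.*

If $(r,\eta,\theta)=0$, the active constraints only equate potentials. By extremality, the potentials take two values, and we can scale so that $b_i,c_i\in\{0,1\}$.

Otherwise, extremality implies that $G$ is connected, since we could translate one component alone. It also implies that every compatible vector is a multiple of $(r,\eta,\theta)$.

If $\theta>0$, scale so that $\theta=2$. Applying $x\mapsto1+\operatorname{sign}(x-1)$ to $r$ and $\eta$, and keeping $\theta=2$, gives a compatible vector. Hence $r_i,\eta\in\{0,1,2\}$. If $\theta=0$, then $\eta=0$, and applying $x\mapsto\operatorname{sign}x$ shows that we can scale so that $r_i\in\{0,\pm1\}$.

In both cases $f$ is an integer and at most 4. Since $G$ is connected, $b$ and $c$ are integral. For each $i$, some edge has $s\le i\le t$, since otherwise no edge would leave the set of starts $s\le i$ and ends $t<i$. Hence $b_i+c_i=B_i-H_i\le B_t-H_s\le4$. ∎

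## Appendix 2

We prove Lemma 6 for a piece $A=[s,t]$ of type (iii).

Consider a feasible triple $p_1<p_2<p_3$, with each of its two gaps declared **linked** or **broken**. Give the production in period $j$ the **term** $a_j$. Subtract $H_j$ if it is first or follows a break, and add $B_j$ if it is last or precedes a break. By the covering principle, the three terms sum to at least $\delta$.

A tight schedule is such a triple with sum $\delta$. Its cost within $A$ is the sum of the terms of its productions in $A$, plus $B_t$ if an on-interval crosses the right end of $A$, minus $B_{s-1}$ if one crosses the left end.

Let $p_1^*<p_2^*<p_3^*$ be a tight schedule with a linked gap containing $A$. We assume that $p_2^*<s$ and $t<p_3^*$. The other case follows by reversing the order of the periods and interchanging $H$ with $-B$. This reversal is legitimate because each exchange below keeps the $k$th production $k$th, or moves productions within one demand interval.

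Breaking the linked gap cannot reduce the cost, so

$$H_{p_3^*}\le B_{p_2^*}.\tag{10}$$

Split $A$ after the last period of $A$, if any, in which some tight schedule makes its third production. Since single periods are tame, we may then assume that $s<t$ and that one of two cases holds.

**Case A.** No tight schedule makes its third production in $A$.

**Case B.** Some tight schedule makes its third production in period $t$.

**The terms that occur.** Put $h_j=H_j-a_j$. Let $p_1<p_2<p_3$ be any tight schedule. If $p_2$ or $p_3$ lies in $A$, interchange $p_3$ and $p_3^*$. If $p_3\in A$, let each triple keep the status of its gaps. If instead we examine $p_2\in A$, interchange the status of the second gaps as well. The total cost is unchanged if $p_2$ and $p_3$ were linked. Otherwise it changes by $H_{p_3}-H_{p_3^*}\le0$ in the first exchange, and by $B_{p_2^*}-B_{p_2}\le0$ in the second. So both new triples cost $\delta$, and these changes are zero. We obtain the following facts.

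- If $p_3=j\in A$, then $a_j+B_j$ is minimal over $A$, since any period of $A$ can replace $j$ in $(p_1^*,p_2^*,j)$. If a break precedes $j$, then $H_j=H_{p_3^*}$.

- If $p_2=j\in A$ and a break follows $j$, then $B_j=B_{p_2^*}$.

- If $p_2=j\in A$, then $(p_1,j,p_3^*)$ costs $\delta$ with its second gap linked. Suppose its first gap is also linked. If $p_1<s$, then $a_j$ is minimal over $A$. If $p_1=i\in A$, then $a_j-h_i$ is minimal over the pairs $i<j$ in $A$. Suppose instead that the first gap is broken. Then $u_{p_1}$ determines $h_j$, and Lemma 4 leaves $O(1)$ possible values.

- If $p_1=i\in A$ and a break follows $i$, then $u_i$ is minimal over $A$, by Lemma 4. If $i$ is linked to $p_2>t$, then $h_i$ is maximal over $A$.

Thus the cost within $A$ is a sum of $O(1)$ quantities. Each is either plus or minus a potential with $O(1)$ possible values, or one of the following, with $i,j\in A$.

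1. $-h_j$, with $O(1)$ possible values.
2. $B_j-h_j$, equal to its minimum $\mu_2$ over $A$.
3. $H_j-h_j$, equal to its minimum $\mu_3$ over $A$.
4. $H_j-h_i-h_j$, equal to its minimum $\mu_4$ over the pairs $i<j$ in $A$.
5. $B_j+H_j-h_j$, equal to its minimum $\mu_5$ over $A$. This occurs only in Case B.

**Formal values.** Introduce a symbol $[x]$ for each real number $x$. We will represent each of $H_j,B_j,h_j$, for $j\in A$, by a signed sum of at most three symbols that evaluates to it when $[x]$ is replaced by $x$. We represent $B_{s-1}$ by $[B_{s-1}]$. We require that

(a) equal values of $H$ in $A$ have the same representation, and likewise for $B$;

(b) the quantities 1 to 5 have only $O(1)$ different representations.

These requirements imply that $A$ is tame. We obtain representations of $a_j=H_j-h_j$, $b_j=B_j-B_{j-1}$ and $c_j=B_{j-1}-H_j$. The coefficients of each symbol $[x]$ form an integer vector $v^x$ with entries $O(1)$, and $v|_A=\sum_x x\,v^x$. By (a) and (b), the cost of a tight schedule within $A$ has $O(1)$ representations, each with coefficients $O(1)$.

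The ties $B_{j-1}=B_j$ and $H_{j-1}=H_j$ with $s<j\le t$ hold formally, by (a). If $c_j=0$ with $s<j\le t$, then (10) and monotonicity give $H_j=H_{p_3^*}$ and $B_{j-1}=B_{p_2^*}$, so all such $c_j$ have the same representation. Only $O(1)$ other ties involve $A$. It remains to construct the representations.

**Case A.** Represent $h_j$ by $[h_j]$, and $B_j$ by $[B_j-\mu_2]+[\mu_2]$. Add a fictitious period 0 before $A$, with $h_0=\mu_3-\mu_4$. Then

$$H_j\ge h_i+h_j+\mu_4\qquad\text{for all }j\in A\text{ and }i\in A\cup\{0\}\text{ with }i<j.$$

If equality holds for $(i,j)$, represent the value $H_j$ by $[h_i]+[h_j]+[\mu_4]$. Represent every other value of $H$ by its own symbol.

This rule is unambiguous. Suppose $(i,j)$ and $(\tilde\imath,\tilde\jmath)$ both give equality, with $j\le\tilde\jmath$ and $H_j=H_{\tilde\jmath}$. Since $H$ is nondecreasing, both pairs maximize the sum of two values of $h$ among the periods up to $\tilde\jmath$. So they carry the same two values.

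Quantity 1 has $O(1)$ representations. Quantities 2, 3 and 4 are represented by $[\mu_2]$, $[h_0]+[\mu_4]$ and $[\mu_4]$.

**Case B.** Represent $H_j$ by $[H_j]$ and $B_j$ by $[B_j]$. Call $j$ **marked** if $B_j+H_j-h_j=\mu_5$. Period $t$ is marked. Represent $h_j$ by $[B_j]+[H_j]-[\mu_5]$ if $j$ is marked, and by $[h_j]$ otherwise. Quantity 5 is then represented by $[\mu_5]$.

Since both potentials are nondecreasing, $B_j+H_j$ determines $B_j$ and $H_j$. So each value of $h$ has at most two representations, which settles quantity 1.

For quantity 2, we have $u_j\le u_t$ and $H_j\le H_t$. Adding these inequalities shows that $j$ is marked and $H_j=H_t$. The representation is $[\mu_5]-[H_t]$.

For quantities 3 and 4, minimality gives $a_j\le a_t$, and also $B_j\le B_t$. So $j$ is marked, $a_j=a_t$ and $B_j=B_t$. Thus $H_j-h_j$ is represented by $[\mu_5]-[B_t]$. In quantity 4, the remaining term $h_i=a_t-\mu_4$ has one value, and so at most two representations. This proves (b) and completes the proof of Lemma 6. ∎
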